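\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[parfill]{parskip}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Dm}{\mathcal{D}_{\rm mix}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\NN}{NN}
\DeclareMathOperator{\sign}{sgn}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Tight Sample Advantage of Curriculum Learning\\ on Parity Targets with Mixed Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

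\begin{document}
\maketitle

\begin{abstract}
\noindent
Abbe, Cornacchia and Lotfi showed that when a small fraction $\rho$ of the inputs is sparse, presenting these inputs first reduces the number of steps that noisy large-batch SGD needs to learn a parity. They left open whether the curriculum also saves samples, and whether any advantage can be proved over SGD without injected noise. We answer both questions positively for networks with $O(\log d)$-bit weights and parities of degree at least $\log^3d$, where $d$ is the input dimension. For polylogarithmic degree and sufficiently biased sparse inputs, a 2-layer $\ReLU$ network of size $\tilde O(d)$ learns with curriculum from $\tilde O(1/\rho)$ samples in polylogarithmically many steps. Without curriculum, any network of that size with sign-symmetric initialization, trained for a constant number of epochs, needs $\tilde\Omega(1/\rho+1/(d\rho^2))$ samples, whatever the loss, batch size and learning rates. The lower bound holds for all sign-symmetric learners of comparable memory, and is tight for them. For constant degree, we reduce the number of curriculum steps from $\tilde O(d)$ to $O(\log d)$.
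\end{abstract}

\section{Introduction}
A large dataset often contains a few examples that are much more instructive than the others. \emph{Curriculum Learning (CL)} presents such examples first~\cite{BLCW09}. Since it adds no information to the dataset, any gain must come from a limitation of the learner, and one would like to know which limitation is responsible and how large the gain can be.

Abbe, Cornacchia and Lotfi~\cite{ACL23} separated curriculum from standard training on a common distribution. Their target is a parity of $k$ out of $d$ bits. A fraction $\rho$ of the inputs is \emph{sparse} (biased towards $+1$) and the rest is \emph{dense} (uniform). For constant $k\ge6$ and $\rho=d^{-3-\delta}$, they prove that a 2-layer network learns in $\tilde O(d)$ steps with curriculum and needs $\tilde\Omega(d^{1+\delta})$ steps without. The limitation they exploit is gradient noise: the lower bound requires noise to be added to each update, and batches of size about $\rho^{-2}$. They point out that no lower bound is available for SGD without this noise, and they propose an advantage in the number of samples as a goal for future work~\cite[Section~2 and Remark~4]{ACL23}.

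We obtain both from two other limitations: a network has bounded memory, and the usual initializations do not favor $+1$ over $-1$. Because of the second, a single sparse input looks to the network like any dense input. The sparse inputs stand out only by resembling \emph{each other}. To notice this, the network has to remember one of them until the next arrives, about $1/\rho$ samples later, without knowing which one to remember. With $s$ bits of memory this takes about $1/(s\rho^2)$ samples. Until then the network does no better than on purely dense data, where parities are hard. A curriculum hands over the sparse inputs consecutively and only pays $1/\rho$ samples for each.

In particular, take $\rho=d^{-3-\delta}$ as in~\cite{ACL23}, degree $k=\lceil\log^3d\rceil$, and sparse bits of mean $1-1/k$. The curriculum then uses $\tilde O(d^{3+\delta})$ samples and polylogarithmically many steps. Standard SGD with batch size one on the same network needs $\tilde\Omega(d^{5+2\delta})$ samples and steps.

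\subsection{Related Literature}
Biased inputs were shown to help gradient methods on parities in~\cite{DM20,MKAS21,CM23}. After~\cite{ACL23}, positive results were extended to juntas under randomly biased inputs~\cite{CMM25} and under random walks~\cite{CMM26}. Medvedev et al.~\cite{MAC26} learn noisy parities of any degree by layer-wise $\ell_1$-regularized SGD, with $\tilde O(d^9/\epsilon^3)$ samples from a designed mixture in which half of the inputs are sparse, and with a guarantee for every test distribution. They argue that the training distribution matters, rather than the order. These later works compare different ways of generating the data. We compare two uses of the same dataset, and find that the order does matter when the helpful inputs are rare.

Barzilai and Shamir~\cite{BS26} prove lower bounds for noiseless SGD in exact arithmetic. They assume centered sub-Gaussian inputs, which excludes the mixture considered here, along with bounds on the learning rate and on a gradient condition number. Some restriction on the network is necessary, since SGD on large designed networks can emulate any efficient learner~\cite{AS20,AKM21}. We restrict its memory. Parities on \emph{uniform} inputs are hard for learners with little memory~\cite{Raz16,KRT17,GRT18,LTWY23}, and memory arguments were applied to restricted descent algorithms in~\cite{AS20}. Memory alone cannot give our sample separation, because the curriculum itself uses little memory. We therefore also use the equivariance of SGD, an idea found in~\cite{Ng04,AB22}.

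Our main observation is that equivariance turns standard training into an instance of the \emph{needle problem} from the streaming literature~\cite{AMOP08}. Lovett and Zhang~\cite{LZ23} determined its complexity up to a logarithm, which was removed in~\cite{BGL24}. Lemma~\ref{lem:needle} is a version of their bound, and we do not claim its rate as new. We prove the form we need, using the interval idea of~\cite{LZ23} and an inequality of Jayram~\cite{Jay09}.

\section{Setting and Informal Contributions}
The target is $\chi_S(x)=\prod_{j\in S}x_j$, where $x\in\{\pm1\}^d$, $d\ge2$ and $|S|=k\ge1$. As in~\cite{ACL23}, the dataset consists of $m$ i.i.d.\ samples with inputs drawn from
\[
\Dm=\rho\,\cD_\mu+(1-\rho)\,\cD_u .
\]
Here $\cD_u$ is uniform and $\cD_\mu$ has i.i.d.\ coordinates of mean $\mu\in(0,1)$. We also allow each label to be flipped independently with probability $\eta\in[0,1/4]$; the setting of~\cite{ACL23} is $\eta=0$. Accuracy is always measured against the clean target. Under $\cD_\mu$, the covariance of the label with $x_j$ is zero for $j\notin S$, and for $j\in S$ it equals
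\[
L:=(1-2\eta)\,\mu^{k-1}(1-\mu^2).
\]
Note that $L=\Theta(1)$ for constant $k,\mu$, and $L=\Theta(1/k)$ for $\mu=1-1/k$. The notation $\tilde O,\tilde\Omega$ hides powers of $\log d$.

\paragraph{Informal Description of the Two Training Strategies.}
\begin{itemize}
\item (standard training): Batches are read from the dataset in its original random order, for $q$ epochs, with the same order in each epoch.
\item (curriculum training): The first $T_1$ batches contain only inputs with fewer than $(\frac12-\frac\mu4)d$ negative bits. Later batches are not filtered. No sample is used twice.
\end{itemize}

\paragraph{Informal Description of the Results.}
\begin{theorem}[Theorem~\ref{thm:pos}, Informal]
For all $k$ and $\rho$, a 2-layer $\ReLU$ network of width $O(\sqrt k)$, trained by layer-wise curriculum SGD with the logistic loss, any batch size $B$ and learning rates at most $1$, learns $k$-parities to any fixed accuracy in $T=\tilde O(d)\,{\rm poly}(k,1/L)$ steps. If the first layer is rescaled and rounded once, then $T=O(L^{-2}\log(d/L)+k^3)$ steps suffice. In both cases $O(BT/\rho)$ samples suffice.
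\end{theorem}

\begin{theorem}[Theorem~\ref{thm:neg} and Corollary~\ref{cor:sep}, Informal]
Let $\log^3d\le k\le d/32$ and $\rho=d^{-\alpha}$, with $\alpha>0$ fixed. Consider any fully connected network with $P=o(dk/\log d)$ weights of $O(\log d)$ bits and a sign-symmetric initialization. Standard training for a constant number of epochs, with any loss, batch size and learning rates, and with or without gradient noise, needs $\tilde\Omega(1/\rho+1/(P\rho^2))$ samples to reach accuracy $0.51$.
\end{theorem}

\paragraph{Conclusion of Results.}
Take $k=\lceil\log^3d\rceil$, $\mu=1-1/k$ and $B=1$. The curriculum then beats noiseless SGD on every such network of size $\tilde O(d)$ within the above memory limit: in steps for all $\alpha>0$, and in samples for all $\alpha>1$. Without the rounding, the ranges are $\alpha>1$ and $\alpha>2$. For the class of learners that our lower bound covers, both the rate and the threshold $\alpha=1$ are optimal (Proposition~\ref{prop:tight}).

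For constant $k$ and $\mu$, we widen the separation of~\cite{ACL23} for noisy-SGD from $k\ge6$, $\alpha>3$ to $k\ge4$, $\alpha>3/2$, and make it exponential (Corollary~\ref{cor:const}). In that regime we do not obtain an unconditional separation for noiseless SGD. We do prove, for all degrees and network sizes, that the sparse inputs are of no help to it below the same sample threshold (Theorem~\ref{thm:transfer}).

\section{Positive Results for Curriculum Training}
\paragraph{The Algorithm.} We add arithmetic errors to the noisy-SGD algorithm of~\cite{ACL23}, so that the positive and negative results apply to the same model.

\begin{definition}[SGD]\label{def:sgd}
Let $g^{t,1},\dots,g^{t,B}$ be the gradients of the loss on the samples of batch $t$. The parameters being trained are updated by
\[
\theta^{t+1}=\theta^t-\gamma_t\Big(\frac1B\sum_{n=1}^B[g^{t,n}]_A+Z^t\Big)+\cE^t .
\]
Here $[\cdot]_A$ clips each coordinate to $[-A,A]$, and $Z^t$ has independent coordinates uniform on $[-\tau,\tau]$. The arithmetic error $\cE^t$ may depend on everything up to and including step $t$, and satisfies $\|\cE^t\|_\infty\le\zeta$. The algorithm is \emph{noiseless} if $\tau=0$. Unless stated otherwise, $A=\infty$.
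\end{definition}

We train $\NN(x;\theta)=c+\sum_{i=1}^Na_i\ReLU(w_i\cdot x+b_i)$ with the logistic loss $\ell(y\NN(x;\theta))$, where $\ell(u)=\log(1+e^{-u})$. Given a target error $\epsilon$, let $\epsilon'=\epsilon/100$, $h=\sqrt{2k\log(2/\epsilon')}$ and
\[
V=\big\{v\in\{-k,-k+2,\dots,k\}:\ |v|\le h\ \text{ or }\ |v-\mu k|\le h\big\}.
\]
The width is $N=3|V|\le\min\{3(k+1),6(h+1)\}$. For a scale $\Delta\in(0,1]$, let $\kappa=2\Delta/(LT_1)$. The dataset has size $m=\lceil2BT_1/\rho\rceil+BT_2$, and training proceeds as follows.
\begin{enumerate}
\item Initialize $w_i=0$, $a_i=\kappa$, $b_i=7\Delta d/L$ and $c=0$.
\item Train $w$ and $c$ for $T_1$ steps with learning rate $1$, on those of the first $\lceil2BT_1/\rho\rceil$ samples that pass the Hamming weight test.
\item Set $a=0$ and $c=0$. For each $v\in V$, give three neurons the biases $-v-1,-v,-v+1$. In the \emph{rounded} version, also replace each $w_{ij}$ by the integer nearest to $w_{ij}/\Delta$.
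\item Train $a$ for $T_2$ steps with learning rate $\gamma$ on the last $BT_2$ samples. Output one of the iterates $a^0,\dots,a^{T_2-1}$, chosen uniformly.
\end{enumerate}
The layer-wise scheme and the reset of $a$ and $b$ are taken from~\cite{ACL23}.

\paragraph{Main Theorem.}
\begin{theorem}[Main Positive Result]\label{thm:pos}
There are absolute constants $C,C'$ such that the following holds for all $k\le d$, $\mu\in(0,1)$, $\rho\in(0,1]$, $B\ge1$ and $\epsilon\in(0,1/2]$. Let $\lambda=\log(d/(\epsilon L))$, and take either
\begin{align*}
&\text{(a) no rounding,}&\Delta&=1,&T_1&=\lceil CdN^2\lambda^2/(\epsilon^2L^3)\rceil;\quad\text{or}\\
&\text{(b) rounding,}&\Delta&=\sqrt{L/(Nd)},&T_1&=\lceil C\lambda/L^2\rceil.
\end{align*}
Let $\gamma=\epsilon'/(18Nk^2)$, $T_2=\lceil N\log^2(1/\epsilon')/(\gamma\epsilon')\rceil$, $0\le\tau\le\kappa$ and $\zeta\le e^{-C'\lambda}$. Then, for every $S$ of size $k$, the output satisfies
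\[
\pr\big(\sign(\NN(x;\theta))\ne\chi_S(x)\big)\le\epsilon+me^{-\mu^2d/8},
\]
where the probability is over the training and $x\sim\Dm$. Arithmetic with $O(\lambda+\log B)$ bits suffices, and in case (b) one may take $A=2k+1$.
\end{theorem}

\begin{corollary}\label{cor:const}
Fix $k\ge4$, $\mu$, $\epsilon$ and $\delta\in(0,1/2]$. Let $\eta=0$, $d^{-O(1)}\le\rho\le d^{-3/2-\delta}$ and $B=\lceil\rho^{-2}\rceil$. With $A=2k+1$ and some $\tau=\Theta(1/(\sqrt d\log d))$, the rounded curriculum algorithm reaches error $\epsilon+o(1)$ in $O(\log d)$ steps. With the same $A,B,\tau$, noisy-SGD on fresh unfiltered batches needs $\tilde\Omega(d^\delta)$ steps to reach accuracy $0.51$, on any fully connected network of size $\tilde O(d)$ with permutation-invariant initialization.
\end{corollary}
\begin{proof}
Apply case (b) with $\tau=\kappa$. By~\cite[Theorem~5]{ACL23}, after $T$ steps without curriculum a network of size $P$ has accuracy at most $\frac12+\frac{TPA}\tau\big(\binom dk^{-1}+O(\rho^2)+\frac1B\big)^{1/2}$. Here this is $\frac12+\tilde O(Td^{-\delta})$.
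\end{proof}

\begin{remark}
For constant $k$ and $\mu$, case (a) matches the $\tilde O(d)$ steps of~\cite[Theorem~3]{ACL23}. It does so without the covariance loss, the projection of the weights, or the condition $\rho=\tilde O(d^{-1/2})$, at the price of a factor of at most $3$ in the width.
\end{remark}

\paragraph{Proof Outline.} On sparse inputs, the gradient of $w_i$ has a component along the all-ones vector $\one$ that carries no information about $S$. The covariance loss was used in~\cite{ACL23} to cancel it. This component is proportional to the gradient of the output bias $c$. Hence, once $c$ is trained, it telescopes over time and stays negligible. What remains is a drift along the indicator vector $\one_S$ and a martingale, as in~\cite{ACL23}. The second phase is a convex problem. The proof is in Appendix~\ref{app:pos}.

\section{Negative Results for Standard Training}
We write $z\circ x$ for the coordinatewise product.

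\begin{definition}[Sign-Symmetric Learner]
An \emph{$(s,q)$-learner}, with $s,q\ge1$, reads the dataset $q$ times in the same order and keeps $s$ bits between consecutive samples. Its updates are arbitrary, and may depend on the time and on a random seed that is not counted as memory. Its output $\hat f:\{\pm1\}^d\to\{\pm1\}$ is determined by the final state and the seed. It is \emph{sign-symmetric} if, for every dataset and every $z\in\{\pm1\}^d$, replacing each sample $(x,y)$ by $(z\circ x,y)$ changes the law of the output into that of $x\mapsto\hat f(z\circ x)$.
\end{definition}

\begin{proposition}\label{prop:sgd}
Consider a network with $P$ parameters whose input enters only through a linear layer $Wx$. Assume that the law of the initialization is invariant under changing the signs of columns of $W$ (for instance, $W=0$, or $W$ is drawn with independent symmetric entries). Run standard training for $q$ epochs, jointly or layer-wise, with any loss.
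\begin{enumerate}
\item[(i)] Suppose the optimizer is SGD (with or without noise, momentum or weight decay) or Adam, with any learning rates, in $n$-bit arithmetic whose rounding commutes with negation. Then it is a sign-symmetric $(O(P(n+\log B)),q)$-learner.
\item[(ii)] Suppose the optimizer is noisy-SGD in exact arithmetic, and that $P,B,A,\tau$, the number of steps and the learning rates all lie between $d^{-O(1)}$ and $d^{O(1)}$. Then there is a sign-symmetric $(O(P\log d),q)$-learner whose output is, on every dataset, within total variation distance $1/d$ of that of the optimizer.
\end{enumerate}
\end{proposition}

The next theorem is the core of the lower bound. It holds for any target and any distribution of helpful inputs, even one that depends on the target.

\begin{theorem}[Rare Inputs Do Not Help]\label{thm:transfer}
Let $f:\{\pm1\}^d\to\{\pm1\}$, and let $K$ be the index in $\{\pm1\}^d$ of the subgroup $G=\{z:f(z\circ x)=f(x)\text{ for all }x\}$. Fix a sign-symmetric $(s,q)$-learner. Let $\acc(\cD)$ be its expected accuracy on uniform inputs, after training on $m$ i.i.d.\ inputs from $\cD$ labeled by $f$ with noise rate $\eta$. Then, for every distribution $\cD'$,
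\[
\big|\acc(\rho\cD'+(1-\rho)\cD_u)-\acc(\cD_u)\big|\le3K\rho\sqrt{qsm\log_2(2m)} .
\]
\end{theorem}
Parities have $K=2$, and $k$-juntas have $K\le2^k$. Combining the theorem with the known memory bounds for uniform inputs gives the following.

\begin{theorem}[Main Negative Result]\label{thm:neg}
For every $q$ there are $c_q,C_q>0$ such that the following holds for all $\rho,\mu,\eta$. Let $k\le d/32$, $s\le c_qdk$ and $m\le2^{c_qk}$. The output of any sign-symmetric $(s,q)$-learner on $m$ samples from $\Dm$ satisfies
\[
\pr\big(\hat f(x)=\chi_S(x)\big)\le\frac12+C_q2^{-c_qk}+\rho+\min\Big\{\rho m,\ 6\rho\sqrt{qsm\log_2(2m)}\Big\},
\]
where the probability is over a uniform set $S$ of size $k$, the training, and $x\sim\Dm$.
\end{theorem}

\begin{corollary}[Separation]\label{cor:sep}
Fix $\alpha>0$ and $q$. Let $d$ be large, $\rho=d^{-\alpha}$, $\log^3d\le k\le d/32$ and $\mu=1-1/k$.
\begin{enumerate}
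\item[(i)] With curriculum and rounding, noiseless SGD with batch size $1$, on a 2-layer $\ReLU$ network with $O(d\sqrt k)$ weights of $O(\log d)$ bits, reaches accuracy $0.99$ with
\[
O(k^3)\text{ steps}\qquad\text{and}\qquad m=O\Big(\frac{k^2\log d}\rho+k^3\Big)\text{ samples}.
\]
Without rounding, $\tilde O(dk^4)$ steps and $\tilde O(dk^4/\rho)$ samples suffice.
\item[(ii)] Train this network, or any other with $P=o(dk/\log d)$ parameters, as in either part of Proposition~\ref{prop:sgd}, with $n=O(\log d)$. Reaching accuracy $0.51$ on a random $k$-parity requires
\[
m=\Omega\Big(\frac1\rho+\frac1{P\rho^2\log^2d}\Big)\text{ samples},
\]
and hence at least as many steps if $B=1$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) is Theorem~\ref{thm:pos} with $L=\Theta(1/k)$ and $N=O(\sqrt k)$. For (ii), suppose $m\le\delta\max\{1/\rho,1/(P\rho^2\log^2d)\}$ for a small constant $\delta$. Then $m$ and $B\le qm$ are polynomial in $d$, so $m\le2^{c_qk}$ and $s=O(P\log d)=o(dk)$. Theorem~\ref{thm:neg} bounds the accuracy by $\frac12+O(\sqrt\delta)+o(1)$.
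\end{proof}

The dependence on both $\rho$ and $s$ is optimal.

\begin{proposition}[Tightness]\label{prop:tight}
In the setting of Corollary~\ref{cor:sep}, let $s\ge C_\alpha d\sqrt k\log d$, with $C_\alpha$ large enough. Some sign-symmetric $(s,1)$-learner reaches accuracy $0.9$ with $O\big(\frac{\log d}{s\rho^2}+\frac{k^2\log d}\rho+k^3\big)$ samples.
\end{proposition}

\begin{remark}
Neither assumption on the learner can be dropped from Theorem~\ref{thm:neg}. Without symmetry, it could run the curriculum by itself. With $O(dk\log d)$ bits, it could store enough samples to find $S$ by exhaustive search. The latter is not efficient, and Theorem~\ref{thm:transfer} has no restriction on $s$, $q$ or $k$. Thus, if noisy $k$-parities on uniform inputs cannot be weakly learned in polynomial time, as is conjectured for $k\to\infty$ and fixed $\eta>0$, then for $\rho=d^{-\alpha}$ the bound $m=\tilde\Omega(1/(qs\rho^2))$ holds for all polynomial-time sign-symmetric learners.
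\end{remark}

The results of this section are proved in Appendices~\ref{app:transfer}--\ref{app:props}.

\section{Conclusion}
For sign-symmetric learners with limited memory $s$, the sample complexity of parities on mixed inputs is $1/\rho+1/(s\rho^2)$, up to factors polynomial in $k$ and $\log d$, in the regime of Corollary~\ref{cor:sep}. A curriculum removes the second term. This gives an advantage in samples, and one that does not rely on gradient noise. It remains open to obtain an unconditional separation for noiseless SGD at constant degree or in exact arithmetic, and to allow the data to be reshuffled between epochs.

\appendix

\section{Proof of Theorem~\ref{thm:pos}}\label{app:pos}
We choose $C$ large, and then $C'$ large in terms of $C$. Note that $L\le1$, $\kappa\le1$, $\lambda\ge\log4$ and $\log T_1\le\log C+O(\lambda)$. All of $N,T_1,T_2,1/\kappa,1/\gamma,1/\Delta$ are $e^{O(\lambda)}$. So $\zeta$ can be taken smaller than any fixed inverse polynomial in these quantities, $d$ and $1/\epsilon$. In particular, $\zeta\le\min\{\kappa,\gamma\}$.

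\paragraph{Selecting the Sparse Samples.} The Hamming weight test accepts $x$ if $\sum_jx_j>\mu d/2$. By Hoeffding's inequality, it misidentifies the mixture component of a given sample with probability at most $e^{-\mu^2d/8}$. By the Chernoff bound, fewer than $BT_1$ of the first $\lceil2BT_1/\rho\rceil$ samples come from $\cD_\mu$ with probability at most $e^{-BT_1/4}\le\epsilon/4$. Hence, except with probability $\epsilon/4+me^{-\mu^2d/8}$, the run coincides with an ideal run that uses independent samples from $\cD_\mu$ in the first phase and from $\Dm$ in the second. We show that the ideal run has error at most $3\epsilon/4$.

\subsection{First Layer Training}
Let $F_t=\NN(\cdot;\theta^t)$, $\sigma(u)=1/(1+e^{-u})$ and $\vartheta=N\Delta^2d/(L^3T_1)$. In both cases $\vartheta\le1/C\le1/26$. The negative derivative of the loss with respect to the output is
\[
r_t(x,y)=\tfrac{1+y}2-\sigma(F_t(x))\in[-1,1].
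\]
Each step changes $w_{ij}$ by at most $\kappa+\tau+\zeta\le3\kappa$, so
\begin{equation}\label{eq:apriori}
\|w_i^t\|_\infty\le3\kappa T_1=6\Delta/L\qquad\text{for all }t\le T_1 .
\end{equation}
Since $b_i=7\Delta d/L$, every neuron is active on every input. Moreover $|F_t(x)-c^t|\le13N\kappa\Delta d/L\le26\vartheta\le1$. Writing $\hat\E_t$ for the average over batch $t$, the updates are
\[
w_i^{t+1}=w_i^t+\kappa\hat\E_t[r_tx]-Z_i^t+\cE_i^t,\qquad c^{t+1}=c^t+\hat\E_t[r_t]-Z_c^t+\cE_c^t .
\]

\begin{lemma}\label{lem:tele}
Let $R_t=\sum_{t'<t}\hat\E_{t'}[r_{t'}]$. Then $|R_{T_1}|\le7/L+\log T_1$.
\end{lemma}
\begin{proof}
We have $|c^t-R_t|\le2\kappa T_1\le4/L$, so $|F_t(x)-R_t|\le5/L$ for all $x$. If $R_t\ge5/L+\log T_1$, then $r_t\le1-\sigma(\log T_1)\le1/T_1$ on every sample. Thus, after the last time it is below this level, $R_t$ increases by at most $1$ in the first step, and by at most $1$ in all later steps together. The lower bound is symmetric.
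\end{proof}

\begin{lemma}[Drift and Martingale Contributions]\label{lem:decomp}
Let $e_0=2(7+\log T_1)/(L^2T_1)+T_1\zeta/\Delta$. For each $i$ we can write $w_i^{T_1}/\Delta=\one_S+M_i+e_i$, where
\[
\|e_i\|_\infty\le e_0+6\vartheta,\qquad\|e_i\|_1\le de_0+6\vartheta,
\]
and, for all $v\in\mathbb R^d$ and $j\in[d]$,
\[
\E(M_i\cdot v)^2\le\frac{8\|v\|_2^2}{L^2T_1},\qquad\pr\big(|M_{ij}|\ge\tfrac14\big)\le2e^{-L^2T_1/3200}.
\]
\end{lemma}
\begin{proof}
Let $\tilde x=x-\mu\one$, and let $\E_t$ be the expectation over a fresh sparse sample given the past. Then $\E_t[r_t\tilde x]=\frac L2\one_S-\E_t[\sigma(F_t)\tilde x]$. Since $\kappa T_1L/2=\Delta$, the decomposition holds with
\begin{align*}
M_i&=\frac1\Delta\sum_{t<T_1}\Big(\kappa\big(\hat\E_t[r_t\tilde x]-\E_t[r_t\tilde x]\big)-Z_i^t\Big),\\
e_i&=\frac{\kappa\mu R_{T_1}}\Delta\one+\frac1\Delta\sum_{t<T_1}\cE_i^t-\frac\kappa\Delta\sum_{t<T_1}\E_t[\sigma(F_t)\tilde x].
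\end{align*}
By Lemma~\ref{lem:tele}, the first two terms of $e_i$ together have sup norm at most $e_0$. For the third, note that the $\tilde x_j$ are centered and orthogonal with variance at most $1$, that $\sigma$ is $\frac14$-Lipschitz, and that $F_t$ is affine. Bessel's inequality and~\eqref{eq:apriori} give
\[
\|\E_t[\sigma(F_t)\tilde x]\|_2\le\sqrt{\Var_t\sigma(F_t)}\le\frac\kappa4\Big\|\sum_iw_i^t\Big\|_2\le\frac{3\kappa N\Delta\sqrt d}{2L}.
\]
So the third term has Euclidean norm at most $6\vartheta/\sqrt d$, and $\ell_1$ norm at most $6\vartheta$.

The summands of $M_i$ are martingale differences. In direction $v$, each has conditional variance at most $(\kappa^2+\tau^2)\|v\|_2^2/\Delta^2\le8\|v\|_2^2/(LT_1)^2$, which gives the second moment bound. Their coordinates are bounded by $5\kappa/\Delta=10/(LT_1)$, so the Azuma--Hoeffding inequality gives the tail bound.
\end{proof}

Let $w_i=\one_S+\xi_i$ be the weights used in the second phase. In case (a), Lemma~\ref{lem:decomp} gives, for every fixed $x\in\{\pm1\}^d$,
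\[
\sqrt{\E(\xi_i\cdot x)^2}\le\sqrt{\frac{8d}{L^2T_1}}+de_0+6\vartheta\le O\Big(\frac1{\sqrt C}\Big)\frac\epsilon{N\lambda}+dT_1\zeta .
\]
Since $\log(1/\epsilon')=O(\lambda)$, for large $C$ and $C'$ we obtain
\begin{equation}\label{eq:xi}
\sqrt{\E(\xi_i\cdot x)^2}\le\frac{\epsilon'}{2N\log(1/\epsilon')}\qquad\text{for all }i\text{ and }x.
\end{equation}
In case (b), $\|e_i\|_\infty<1/4$ for large $C$ and $C'$. Except with probability $2Nde^{-C\lambda/3200}\le\epsilon/4$, all $|M_{ij}|$ are below $1/4$, and then rounding gives $\xi_i=0$ for all $i$. We condition on this event, which is independent of the second-phase samples, so that~\eqref{eq:xi} holds again. It remains to show that~\eqref{eq:xi} implies error at most $\epsilon/2$.

\subsection{Second Layer Training}
Let $\phi_i(x)=\ReLU(w_i\cdot x+b_i)$ and $\psi(u)=(1-\eta)\ell(u)+\eta\ell(-u)$. The function $\psi$ is convex and $1$-Lipschitz, and the population loss is $\cR(a)=\E_{x\sim\Dm}\psi(\chi_S(x)\,a\cdot\phi(x))$. The infimum $\psi^*$ of $\psi$ is the binary entropy of $\eta$ in nats, attained at $u^*=\log\frac{1-\eta}\eta\in(0,\infty]$. As $\eta\le1/4$,
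\begin{equation}\label{eq:calib}
\psi(u)-\psi^*\ge\log2-\psi^*\ge1/8\qquad\text{for all }u\le0 .
\end{equation}

\begin{lemma}\label{lem:fit}
There is a deterministic $a^*$ with $\|a^*\|_2^2\le2N\log^2(1/\epsilon')$ and $\E\,\cR(a^*)\le\psi^*+3\epsilon'$.
\end{lemma}
\begin{proof}
Let $\Lambda=\min\{u^*,\log(1/\epsilon')\}$. If $\Lambda<u^*$, then $\psi(\Lambda)-\psi^*\le\ell(\Lambda)\le\epsilon'$, because $\ell(-u)$ is increasing. So $\psi(\Lambda)\le\psi^*+\epsilon'$ in either case. On the three neurons of $v\in V$, let $a^*$ equal $\Lambda(-1)^{(k-v)/2}(1,-2,1)$. This gives the norm bound.

Write $u=\sum_{j\in S}x_j$. Then $\chi_S(x)=(-1)^{(k-u)/2}$, and
\[
\ReLU(u-v-1)-2\ReLU(u-v)+\ReLU(u-v+1)
\]
is the indicator of $u=v$. So if all $\xi_i$ were zero, $\chi_S(x)\,a^*\cdot\phi(x)$ would be $\Lambda$ for $u\in V$ and $0$ otherwise. By Hoeffding's inequality in each component, $\pr(u\notin V)\le2e^{-h^2/(2k)}=\epsilon'$, so the loss would be at most $\psi^*+2\epsilon'$. The actual $\xi_i$ change the output by at most $2\Lambda\sum_i|\xi_i\cdot x|$, whose expectation is at most $\epsilon'$ by~\eqref{eq:xi}.
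\end{proof}

Write the updates as $a^{t+1}=a^t-\gamma U^t$, with $U^t=G^t+Z^t-\cE^t/\gamma$ and $G^t$ the batch gradient. By~\eqref{eq:xi}, $\E\phi_i^2\le(2k+2)^2$. Hence $\E\|G^t\|_2^2\le16Nk^2$ and $\E\|U^t\|_2^2\le36Nk^2$. Expanding $\|a^{t+1}-a^*\|_2^2$ and summing over $t$ gives the usual inequality
\[
\sum_{t<T_2}U^t\cdot(a^t-a^*)\le\frac{\|a^*\|_2^2}{2\gamma}+\frac\gamma2\sum_{t<T_2}\|U^t\|_2^2 .
\]
Given the past, $G^t+Z^t$ has mean $\nabla\cR(a^t)$. By convexity,
\[
\frac1{T_2}\sum_{t<T_2}\E[\cR(a^t)-\cR(a^*)]\le\frac{\|a^*\|_2^2}{2\gamma T_2}+18\gamma Nk^2+\frac{\zeta\sqrt N}\gamma\big(\|a^*\|_2+6\gamma T_2k\sqrt N\big)\le3\epsilon' .
\]
By Lemma~\ref{lem:fit}, the output has expected loss at most $\psi^*+6\epsilon'$. By~\eqref{eq:calib}, its error is at most $48\epsilon'\le\epsilon/2$, as required.

Finally, all weights, activations and gradients are bounded by $e^{O(\lambda)}$, so $O(\lambda+\log B)$-bit fixed-point arithmetic achieves precision $\zeta$. In case (b), the gradient coordinates are at most $1$ in the first phase, and at most $2k+1$ in the second when all $\xi_i=0$. Clipping at $A=2k+1$ therefore has no effect on the analysis.\qed

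\section{Proof of Theorem~\ref{thm:transfer}}\label{app:transfer}
\subsection{The Needle Bound}
\begin{lemma}[\cite{Jay09}]\label{lem:jayram}
Let $(v_A)_{A\subseteq[n]}$ be vectors in a Euclidean space, and let $D(A)=\|v_A-v_\emptyset\|^2$. If $\|v_A-v_{A'}\|^2=D(A\cup A')$ for all disjoint $A,A'$, then $D([n])\le3.47\sum_iD(\{i\})$.
\end{lemma}
\begin{proof}
Let $A_1,\dots,A_r$ partition $[n]$, with $r$ even and empty parts allowed. Then
\[
\sum_{i<j}D(A_i\cup A_j)=\sum_{i<j}\|v_{A_i}-v_{A_j}\|^2\le r\sum_iD(A_i).
\]
A uniform perfect matching of the parts contains each pair with probability $1/(r-1)$. So we can merge the parts in pairs while multiplying $\sum_iD(A_i)$ by at most $r/(r-1)$. Start from the singletons, padded with empty sets to a power of two, and repeat. The total factor is at most $\prod_{j\ge1}(1-2^{-j})^{-1}<3.47$.
\end{proof}

\begin{lemma}[after~\cite{LZ23}]\label{lem:needle}
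Let $z$ be a random variable with finite range, let $\nu_z$ be distributions on a finite set with $\E\nu_z=\nu$, and let $p\in[0,1]$. In the \emph{null} model, $X_1,\dots,X_m$ are i.i.d.\ from $\nu$. In the \emph{planted} model, $z$ is drawn once and the samples are then i.i.d.\ from $(1-p)\nu+p\nu_z$. The outputs of an $(s,q)$-learner in the two models are at total variation distance at most $2.2\,p\sqrt{qsm\log_2(2m)}$.
\end{lemma}
\begin{proof}
By convexity we may fix the seed. Append ignored samples so that the length is a power of two $M<2m$. In the planted model, mark each position independently with probability $p$, and draw marked samples from $\nu_z$ and the others from $\nu$.

\emph{Step 1: isolating the marks.} If there is at most one mark, the stream has the null law, and we set $\cI=\emptyset$. Otherwise, let $\cI$ be the family of maximal dyadic subintervals of $[M]$ that contain exactly one mark. These intervals are disjoint and cover the marks, and the dyadic sibling of each contains another member of $\cI$. Moving the marks within their intervals therefore changes neither $\cI$ nor the probability of the set of marks. So, given $\cI$, the marks are independent and uniform in their intervals.

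A dyadic interval of length $2^j$ belongs to $\cI$ only if both it and its sibling contain a mark, which has probability at most $(p2^j)^2$. There are $M2^{-j}$ such intervals, so
\begin{equation}\label{eq:intervals}
\E\sum_{J\in\cI}\frac1{|J|}\le\sum_{0\le j<\log_2M}M2^{-j}\cdot2^{-j}\cdot(p2^j)^2=p^2M\log_2M .
\end{equation}
Now condition on $\cI=\{J_1,\dots,J_n\}$, and on the samples outside these intervals, which have the same law in both models.

\emph{Step 2: reducing to one interval.} Let $\Pi$ record the memory state at the end of each $J_i$ in each pass. It determines the output, and also the state on entering each $J_i$ in each pass. Hence $\Pi=\pi$ holds if and only if, for every $i$, the block $X_{J_i}$ takes the entry states determined by $\pi$ to the exit states recorded in $\pi$. This is a separate condition on each block.

For $A\subseteq[n]$, consider the model in which each $J_i$ with $i\in A$ has one uniform mark, and the other intervals have none. Given $z$, the blocks are independent. So the law of $(z,\Pi)$ has the form
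\[
P_A(z,\pi)=\pr(z)\prod_{i\in A}f_i^1(z,\pi)\prod_{i\notin A}f_i^0(\pi).
\]
It follows that $P_AP_{A'}=P_\emptyset P_{A\cup A'}$ pointwise for disjoint $A,A'$. The unit vectors $v_A=\sqrt{P_A}$ thus satisfy the hypothesis of Lemma~\ref{lem:jayram}.

\emph{Step 3: one interval.} Work in the model $A=\{i\}$. Since $\E\nu_z=\nu$, the samples are i.i.d.\ from $\nu$, even given the position $j^*$ of the mark. In particular, $P_\emptyset$ is the product of the marginals of $P_{\{i\}}$. As $\|\sqrt P-\sqrt Q\|^2\le{\rm KL}(P\|Q)$, we get
\[
D(\{i\})\le I(z;\Pi)\overset{(a)}\le I(z;\Pi\mid j^*)\overset{(b)}\le\frac1{|J_i|}\sum_{j\in J_i}I(X_j;\Pi)\overset{(c)}\le\frac{I(X_{J_i};\Pi)}{|J_i|}\overset{(d)}\le\frac{qs\log2}{|J_i|}.
\]
In $(a)$ we used that $j^*$ is independent of $z$. In $(b)$ we used that, given $j^*=j$, $z\to X_j\to\Pi$ is a Markov chain. In $(c)$ we used the independence of the samples. For $(d)$, conditioning on the other blocks, which are independent of $X_{J_i}$, can only increase the information. Given those blocks, $\Pi$ is determined by the $q$ exit states of $J_i$.

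Total variation distance is at most $\|\sqrt P-\sqrt Q\|$. Under our conditioning, the outputs are therefore at distance at most $(3.47\log2\cdot qs\sum_i1/|J_i|)^{1/2}$. Jensen's inequality, \eqref{eq:intervals} and $M<2m$ complete the proof.
\end{proof}

\subsection{Symmetrization}
We may assume $0<K\rho<1$. Let $\cD=\rho\cD'+(1-\rho)\cD_u$, and let $\cD^z$ be the law of $z\circ x$ for $x\sim\cD$. For $z\in G$, the map $(x,y)\mapsto(z\circ x,y)$ turns labeled samples from $\cD$ into labeled samples from $\cD^z$. Also, $\hat f$ and $\hat f(z\circ\cdot)$ have the same accuracy on uniform inputs. Sign-symmetry thus gives
\begin{equation}\label{eq:sym}
\acc(\cD)=\E_z\acc(\cD^z),\qquad z\text{ uniform in }G .
\end{equation}
Let $\nu=\E_z\cD^z$. Its density with respect to $\cD_u$ is $1-\rho+\rho g$, where $g(x)=K\cD'(x\circ G)\in[0,K]$ has mean $1$. Let $p=K\rho$ and
\[
\nu_z=\frac{\cD^z-(1-p)\nu}p .
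\]
This is a probability distribution. Indeed, the density of $\cD^z$ is at least $1-\rho$, while that of $(1-p)\nu$ is at most
\[
(1-K\rho)(1-\rho+K\rho)=1-\rho-K(K-1)\rho^2\le1-\rho .
\]
By construction, $\E_z\nu_z=\nu$ and $\cD^z=(1-p)\nu+p\nu_z$. These identities persist when labels are attached, since the law of $y$ given $x$ does not depend on $z$. By~\eqref{eq:sym} and Lemma~\ref{lem:needle},
\[
|\acc(\cD)-\acc(\nu)|\le2.2\,K\rho\sqrt{qsm\log_2(2m)} .
\]
Finally, ${\rm KL}(\nu\|\cD_u)\le\chi^2(\nu\|\cD_u)=\rho^2\Var(g)\le K\rho^2$. Pinsker's inequality gives $|\acc(\nu)-\acc(\cD_u)|\le\rho\sqrt{Km/2}$, and the theorem follows by adding the two bounds.\qed

\section{Proof of Theorem~\ref{thm:neg}}
A finite class $\mathcal F$ of functions $\{\pm1\}^d\to\{\pm1\}$ is an \emph{$(n_1,n_2)$-$L_2$-extractor with error $2^{-n_2}$} if every probability vector $(p_f)_{f\in\mathcal F}$ with $\sum_fp_f^2\le2^{2n_2}/|\mathcal F|$ satisfies
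\[
\pr_{x\sim\cD_u}\Big(\Big|\sum_fp_ff(x)\Big|\ge2^{-n_2}\Big)\le2^{-n_1}.
\]
We use the following result, due to~\cite[Theorem~1]{GRT18} for $q=1$ and to~\cite{LTWY23} for $q\ge2$.

\begin{theorem}[\cite{GRT18,LTWY23}]\label{thm:grt}
For every $q$ there are $c',C''>0$ such that the following holds. Let $\mathcal F$ be as above, with $n_2\le\min\{n_1,\log_2|\mathcal F|\}$, and let $f$ be uniform in $\mathcal F$. A $q$-pass branching program of width at most $2^{c'n_1n_2}$, given at most $2^{c'n_2}$ uniform inputs labeled by $f$, identifies $f$ with probability at most $C''2^{-c'n_2}$.
\end{theorem}

The extractor property of sparse parities is known~\cite{GRT18}. We check it for $n_1=d/16$ and $n_2=k/2$. The polynomial $F=\sum_{|S|=k}p_S\chi_S$ satisfies $\|F\|_2^2\le2^k/\binom dk\le(2k/d)^k$. For $r=d/(16k)\ge2$, hypercontractivity~\cite[Theorem~9.21]{OD14} gives $\|F\|_r\le r^{k/2}\|F\|_2$. By Markov's inequality,
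\[
\pr(|F|\ge2^{-k/2})\le(4rk/d)^{kr/2}=2^{-d/16}.
\]

Now run the learner on uniform inputs. We may assume $\eta=0$, since label noise can be simulated from the seed. Given the output $\hat f$, guess the set $S'$ with probability $\langle\hat f,\chi_{S'}\rangle^2$; these numbers sum to one by Parseval's identity. Fixing all the randomness of this procedure gives a branching program of width $2^s$. For $c_q$ small and $C_q$ large, Theorem~\ref{thm:grt} yields
\[
\E_S\acc(\cD_u)=\tfrac12+\tfrac12\E\langle\hat f,\chi_S\rangle\le\tfrac12+\tfrac12\big(\E\langle\hat f,\chi_S\rangle^2\big)^{1/2}\le\tfrac12+C_q2^{-c_qk}.
\]
For each $S$, Theorem~\ref{thm:transfer} with $K=2$ bounds $|\acc(\Dm)-\acc(\cD_u)|$ by $6\rho\sqrt{qsm\log_2(2m)}$. This difference is also at most $\rho m$, which bounds the total variation distance between the two datasets. Testing on $\Dm$ instead of $\cD_u$ changes the accuracy by at most $\rho$.\qed

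\section{Proofs of Propositions~\ref{prop:sgd} and~\ref{prop:tight}}\label{app:props}
\begin{proof}[Proof of Proposition~\ref{prop:sgd}]
(i) The state consists of the weights, $O(1)$ optimizer variables per weight, and the partial sum of the gradients in the current batch. For the symmetry, couple a run on the inputs $x$ started at $W^0$ with a run on the inputs $z\circ x$ started at $W^0{\rm diag}(z)$, multiplying any noise in column $j$ by $z_j$. If the first layers are $W^t$ and $W^t{\rm diag}(z)$ and the other parameters agree, then all activations agree. The gradients then differ only by a factor $z_j$ in column $j$ of $W$. Each listed optimizer acts coordinatewise and commutes with negation, so this relation holds at all times.

(ii) Let $T$ be the number of steps. First, round each clipped gradient coordinate symmetrically to a multiple of $\tau/(dPT)$, so that partial sums take $O(\log d)$ bits each. Because of the uniform noise, this changes the law of each coordinate update by at most $1/(4dPT)$ in total variation, and the law of the run by at most $1/(4d)$.

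Next, the displacement of each weight from its initial value stays in $[-R,R]$, where $R=T(A+2\tau)\max_t\gamma_t$. Each update makes it uniform on a subinterval of length $2\gamma_t\tau$. Put in the seed the initialization and, for each step and weight, a list of independent uniform points of $[-R,R]$. To update a weight, take the first point of its list in the required subinterval, and store only its index and the step number. If there is no such point, leave the weight unchanged. The selected point has exactly the right law. Since $R/(\gamma_t\tau)\le d^{O(1)}$, lists of polynomial length make the total failure probability at most $1/(2d)$. This uses $O(\log d)$ bits per weight. The coupling of (i), applied also to the lists, shows sign-symmetry.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Let $r=\lceil C_\alpha'\log d\rceil$, and say that $x$ and $x'$ \emph{match} if $\sum_{j\le r}x_jx_j'>\mu^2r/2$. For two distinct samples, given their components, the products $x_jx_j'$ are i.i.d. Their mean is $\mu^2$ if both samples are sparse, and $0$ otherwise. By Hoeffding's inequality, except with probability $m^2e^{-\mu^4r/8}$, two samples match if and only if both are sparse. As $m\le d^{O(1)}$, this probability is $o(1)$ for $C'_\alpha$ large.

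The learner works in rounds. In each, it stores the first $r$ bits of $n=\min\{\lfloor s/(2r)\rfloor,\lceil1/\rho\rceil\}$ samples and compares them with the next $\lceil1/\rho\rceil$ samples. Both groups contain a sparse sample with probability $\Omega(n\rho)$. So, with probability $0.99-o(1)$, a match is found within
\[
O\Big(\frac1{n\rho^2}\Big)=O\Big(\frac1\rho+\frac{\log d}{s\rho^2}\Big)
\]
samples. The learner keeps the matching prefix. On the remaining samples it runs the rounded algorithm of Corollary~\ref{cor:sep}(i), replacing the Hamming weight test by matching against this prefix. The analysis of the ideal run in Appendix~\ref{app:pos} gives accuracy at least $0.9$, and the memory used is at most $s$. Matching is invariant under $x\mapsto z\circ x$, and training from $w=0$ with symmetric rounding is equivariant, so the learner is sign-symmetric.
\end{proof}

\end{document}
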